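# Lower bounds for congruence-diagonal preconditioners in convex quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for convex quadratic semidefinite programming solve linear systems built from an operator $\mathcal Q+W^{-1}\circledast W^{-1}$ on symmetric matrices of order $n$. Toh's explicit preconditioners replace this operator by one that is diagonal after a congruence transformation. We determine asymptotically how well such preconditioners can do for the weighted nearest correlation matrix problem with weights in a fixed positive interval. For every such weight matrix of large order, there is a strictly complementary instance on which none of them beats, by more than a factor $1-\epsilon$, the condition number guaranteed by the best rank-one fit to all but $\epsilon n^2$ of the weights. This holds even if the congruence and the diagonal are chosen optimally at each point of the central path and $o(n^2)$ eigenvalues are ignored. For general $\mathcal Q$ of bounded condition number, we prove the analogous lower bound with a cube root. A bound without outliers holds for all positive weights and all $n\ge10$. The results concern the spread of the spectrum, not Krylov iteration counts.

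## 1 Introduction

The subject of this paper is the convex quadratic semidefinite program

$$\min_X\Big\{\tfrac12X\bullet\mathcal Q(X)+C\bullet X:\ \mathrm{diag}(X)=e,\ X\succeq0\Big\},\tag{1}$$

where $\mathcal Q$ is a positive definite operator on the space $\mathcal S^n$ of real symmetric matrices and $e$ is the all-ones vector. A *weight matrix* is a symmetric matrix $U$ with positive entries. It defines the entrywise product operator $\mathcal H_U(X)=U\circ X$. For $\mathcal Q=\mathcal H_U$ and $C=-U\circ K$, problem (1) asks for the correlation matrix nearest to $K$ in a weighted norm [7].

Our notation is as follows. We write $\mathcal M[X]=X\bullet\mathcal M(X)$, and $\mathcal I$ is the identity operator. For $B\in\mathcal S^n$, the symmetrized Kronecker product $B\circledast B$ maps $X$ to $BXB$. We put $x\vee y=(xy^T+yx^T)/\sqrt2$ and $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An equality or inequality between operators *on a subspace* refers to their quadratic forms.

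Let $(X^\nu,y^\nu,S^\nu)$ be the central path of (1), so that $X^\nu S^\nu=\nu I$. With $\mathcal A=\mathrm{diag}$, the augmented matrix for the Nesterov–Todd direction is

$$\mathcal B^\nu=\begin{bmatrix}-\mathcal K^\nu&\mathcal A^T\\ \mathcal A&0\end{bmatrix},\qquad \mathcal K^\nu=\mathcal Q+W^{-1}\circledast W^{-1},\qquad W^{-1}=S^\nu/\sqrt\nu .$$

We call an operator $\mathcal M$ *congruence-diagonal* if there are a nonsingular matrix $P$ and a weight matrix $G$ such that

$$\mathcal M[X]=\sum_{a,b}G_{ab}\,(P^{-1}XP^{-T})_{ab}^2 .\tag{2}$$

Given $P$ and $G$, its inverse can be applied with four matrix multiplications.

Toh, Tütüncü and Todd [15] used the fact that $\mathcal K^\nu$ has this form when $\mathcal Q=\Delta\circledast\Delta$. For general $\mathcal Q$, Toh [14] constructed preconditioners for $\mathcal B^\nu$ and proved, under suitable assumptions, that the preconditioned spectra stay bounded as $\nu\to0$. All of his explicit constructions have a leading block of the form (2), up to sign. The bounds depend on $\mathcal Q$, and in his experiments $\mathcal Q$ enters the preconditioners only through a multiple of the identity or a single product $\Delta\circledast\Delta$. Since (2) has about $3n^2/2$ parameters, which may all be changed at every iteration, one might expect to do much better.

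Later solvers for (1) include proximal gradient and augmented Lagrangian methods [8, 9]. For linear SDPs with low-rank solutions, low-rank corrections give well-conditioned Newton systems [3]. On the negative side, optimality certificates for diagonal preconditioners in a fixed basis go back to Forsythe and Straus [6] and Bauer [1], and Li [10] gives certificates for a single Kronecker product. Lower bounds that allow outlying eigenvalues are known for multilevel Toeplitz matrices [12, 13], where the algebra of preconditioners is chosen before the matrix. We know of no earlier lower bound for the class (2), in which both $P$ and $G$ may depend on the matrix.

To state our results, let $\kappa_\delta(\mathcal K,\mathcal M)$ be the smallest $\chi\ge1$ such that, for some $a>0$,

$$a\mathcal M\preceq\mathcal K\preceq a\chi\mathcal M\quad\text{on a subspace of codimension at most }\delta n^2 .$$

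Thus $\kappa_0$ is the usual relative condition number. Define

$$\chi_\delta(\mathcal K)=\inf_{\mathcal M}\kappa_\delta(\mathcal K,\mathcal M),\qquad \chi^*_\delta(\mathcal Q)=\sup_C\,\liminf_{\nu\to0}\chi_\delta(\mathcal K^\nu).$$

Here $\mathcal M$ ranges over all congruence-diagonal operators, and $C$ over the matrices for which (1) has a strictly complementary solution. Solutions of (1) are always primal nondegenerate [15], so these are well-posed instances in the sense of [14]. We compare $\chi^*_\delta$ with two numbers that do not involve the central path:

$$\sigma_\epsilon(\mathcal Q)=\inf_{\Delta\succ0}\kappa_\epsilon(\mathcal Q,\Delta\circledast\Delta),$$

$$\varphi_\epsilon(U)=\inf\big\{\gamma\ge1:\ \exists\,u>0\text{ with }u_au_b\le U_{ab}\le\gamma u_au_b\text{ for all but at most }\epsilon n^2\text{ pairs }(a,b)\big\}.$$

The construction of [15] easily gives $\chi^*_\epsilon(\mathcal Q)\le\sigma_\epsilon(\mathcal Q)$ and $\chi^*_\epsilon(\mathcal H_U)\le\varphi_\epsilon(U)$. Our main result, Theorem 5.2, is a converse that holds for each weight matrix. Given $\tau$ and $\epsilon$, there is $\delta>0$ such that

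$$\chi^*_\delta(\mathcal H_U)\ge(1-\epsilon)\,\varphi_\epsilon(U)$$

whenever $n\ge1/\delta$ and the entries of $U$ lie in $[1,\tau]$. So, in the worst case over $C$, the freedom in (2) is asymptotically worth no more than one rank-one fit made before the first iteration.

Theorem 5.3 gives $\chi^*_\delta(\mathcal Q)\ge(1-\epsilon)\sigma_\epsilon(\mathcal Q)^{1/3}$ for $\mathcal I\preceq\mathcal Q\preceq\tau\mathcal I$, again for $n\ge1/\delta$. Our $\delta$ is extremely small, so we also prove a bound on $\chi_0^*$ for every $n\ge10$ (Theorem 5.1).

Section 2 relates these quantities to the preconditioners of [14]. Section 3 produces central paths with prescribed scaling matrices. Section 4 shows that such a path can force $P$ to be almost triangular. The lower bounds are proved in Section 5 and applied to examples in Section 6.

## 2 Congruence-diagonal preconditioners

The numbers $\chi_\delta$ and $\sigma_\epsilon$ are unchanged by a substitution $X\mapsto TXT^T$ with $T$ nonsingular. By intersecting subspaces we also get

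$$\kappa_{\delta+\delta'}(\mathcal K,\mathcal M)\le\kappa_\delta(\mathcal K,\mathcal K')\,\kappa_{\delta'}(\mathcal K',\mathcal M).\tag{3}$$

**Remark 2.1.** The explicit preconditioners of [14] fit (2) as follows, where the equation numbers are those of [14].

- In (38) and (47), the leading block is a single symmetrized Kronecker product.
- In (48), take $P=I$.
- In (49), and in (33) with the choice (37), take for $P$ the eigenvector matrix of $W$.
- In (40) with the choice (41), multiply that eigenvector matrix by $\mathrm{diag}(T_1,T_2)$. Here $T_1$ diagonalizes both $H_1$ and $H_2$ by congruence, and $T_2$ does the same for $\widehat H_2$ and $H_3$.

The templates (33) and (40) with arbitrary unstructured blocks are not covered.

**Proposition 2.1.** *For all $W\succ0$ and $\epsilon\ge0$, we have $\chi_\epsilon(\mathcal Q+W^{-1}\circledast W^{-1})\le\sigma_\epsilon(\mathcal Q)$. Moreover, $\sigma_\epsilon(\mathcal H_U)\le\varphi_\epsilon(U)$.*

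**Proof.** Let $\mathcal M=\Delta\circledast\Delta+W^{-1}\circledast W^{-1}$. As in [15], choose $P$ with $P^T\Delta P=I$ and $P^TW^{-1}P=\mathrm{diag}(d)$. Then (2) holds with $G_{ab}=1+d_ad_b$. Inequalities $\Delta\circledast\Delta\preceq\mathcal Q\preceq\gamma\,\Delta\circledast\Delta$ on a subspace imply $\mathcal M\preceq\mathcal Q+W^{-1}\circledast W^{-1}\preceq\gamma\mathcal M$ on that subspace. For the second claim, take $\Delta=\mathrm{diag}(u)$ and the subspace of matrices that vanish at the exceptional pairs. ∎

The next lemma transfers lower bounds on $\chi_\delta$ to the augmented matrix. It covers block diagonal preconditioners of either sign, constraint preconditioners, and low-rank corrections of both.

**Lemma 2.1.** *Let $\mathcal P$ be self-adjoint and nonsingular, with leading block $\pm\mathcal M+\mathcal R$, where $\mathcal M$ is congruence-diagonal and $\mathrm{rank}\,\mathcal R\le d$. Suppose that all but at most $d$ eigenvalues of $\mathcal P^{-1}\mathcal B^\nu$ have moduli in $[a,b]$, with $a>0$. If $5d+4n\le\delta n^2$, then $b/a\ge\chi_\delta(\mathcal K^\nu)$.*

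**Proof.** Replacing $\mathcal P$ by $-\mathcal P$ if necessary, we may take the minus sign. For real $\lambda$, the numbers of negative eigenvalues of $\lambda\mathcal P-\mathcal B^\nu$ and of $\mathcal K^\nu-\lambda\mathcal M$ differ by at most $n+d$. The first number changes only at eigenvalues of $\mathcal P^{-1}\mathcal B^\nu$, by at most their multiplicities. The second counts the eigenvalues of $\mathcal M^{-1}\mathcal K^\nu$ below $\lambda$. Applying this on $(0,a)$ and on $(b,\infty)$, we find that $\mathcal M^{-1}\mathcal K^\nu$ has at most $d+4(n+d)$ eigenvalues outside $[a,b]$. The other eigenvectors span the required subspace. ∎

## 3 Scaling matrices along the central path

A *model path* is a family

$$B_\nu=T^{-T}\,\mathrm{diag}\big(\nu^{1/2}I_r,\ \nu^{-1/2}I_{n-r}\big)\,T^{-1},\qquad\nu>0,$$

where $T=[T_1,T_2]$ is nonsingular and $T_1$ has $r\ge1$ columns. Congruence transformations map model paths to model paths.

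**Lemma 3.1.** *For every $\mathcal Q\succ0$, every model path and every $\delta\ge0$,*

$$\chi^*_\delta(\mathcal Q)\ge\liminf_{\nu\to0}\chi_{\delta+1/n}(\mathcal Q+B_\nu\circledast B_\nu).$$

*If $T_1T_1^T$ has constant diagonal, the term $1/n$ can be omitted.*

**Proof.** Suppose first that $X^*=\theta T_1T_1^T$ has unit diagonal for some $\theta>0$. Put

$$S^*=\theta\,T^{-T}\mathrm{diag}(0,I_{n-r})T^{-1},\qquad C=S^*-\mathcal Q(X^*).$$

Then $(X^*,0,S^*)$ is a strictly complementary solution. The primal solution is unique because $\mathcal Q\succ0$. Any optimal multiplier $y$ satisfies $\mathrm{diag}(y)X^*=0$, so $y=0$. The central path is bounded as $\nu\to0$ and its limit points are optimal, so it converges to $(X^*,0,S^*)$.

Let $\hat X=\theta^{-1}T^{-1}X^\nu T^{-T}$, $\hat S=\theta^{-1}T^TS^\nu T$ and $\mu=\nu/\theta^2$. Then

$$\hat X\to\mathrm{diag}(I,0),\qquad\hat S\to\mathrm{diag}(0,I),\qquad\hat X\hat S=\mu I .$$

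Thus $\hat S$ has $r$ eigenvalues $\mu(1+o(1))$ and $n-r$ eigenvalues $1+o(1)$, and the two spectral projectors converge to the coordinate projectors. It follows that $\hat S=Z^T\mathrm{diag}(\mu I,I)Z$ with $Z\to I$. Hence $W^{-1}=R^TB_\mu R$ with $R=TZT^{-1}\to I$, and

$$\mathcal K^\nu[R^{-1}XR^{-T}]=(1+o(1))\,\mathcal Q[X]+(B_\mu\circledast B_\mu)[X]$$

uniformly in $X$. This proves the second claim.

In general, replace the first column of $T$ by a vector $z$. Choose the numbers $|z_a|>0$ so that the new $T_1T_1^T$ has constant diagonal. Choose the signs to agree with the first row of $T^{-1}$, so that the new matrix $\tilde T$ is nonsingular. Since $\tilde T^{-1}-T^{-1}$ has rank at most one, the subspace $\{X:(\tilde T^{-1}-T^{-1})X=0\}$ has codimension at most $n$. The old and new operators $B_\nu\circledast B_\nu$ agree on it, and (3) completes the proof. ∎

## 4 The congruence matrix of a good preconditioner

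An unconditional basis of a Hilbert space becomes well conditioned after rescaling [11]. We need a version of this fact that tolerates outliers. The rescaling below is in the spirit of Forster [5]. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Lemma 4.1.** *Let $A\succ0$ and $\lambda\ge1$. Suppose that, for each sign matrix $\Sigma$, we have $\Sigma A\Sigma\preceq\lambda A$ on some subspace of codimension at most $h$. Then there is a positive diagonal matrix $D$ such that $DAD$ has at most $12h$ eigenvalues outside $[1/(3\lambda),3\lambda]$.*

**Proof.** Choose $D$ to minimize $\det(I+DAD)/\det D$. Expansion in principal minors bounds this function below by a positive multiple of $\prod_a(D_{aa}+D_{aa}^{-1})$, so a minimizer exists. The matrix $DAD$ satisfies the same hypothesis, and we rename it $A$. Stationarity says that all diagonal entries of $M=(I+A)^{-1}$ equal $1/2$. Hence the average of $\Sigma M\Sigma$ over all sign matrices is $I/2$.

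Let $\Pi$, of rank $d$, be the spectral projector of $A$ for the eigenvalues above $3\lambda$. Choose $\Sigma$ with $\mathrm{tr}(\Pi\Sigma M\Sigma)\ge d/2$. The matrices $A\Sigma A^{-1}\Sigma$ and $A^{-1}\Sigma A\Sigma$ are similar, so $\Sigma A^{-1}\Sigma\preceq\lambda A^{-1}$ on a subspace of codimension at most $h$. On its intersection with the range of $\Pi$,

$$\Sigma M\Sigma\preceq\Sigma A^{-1}\Sigma\preceq\lambda A^{-1}\preceq I/3 .$$

Since $M\preceq I$, we obtain $d/2\le d/3+h$, that is, $d\le6h$. The matrix $(I+A^{-1})^{-1}=I-M$ also has diagonal entries $1/2$, so the same argument applies to $A^{-1}$. ∎

**Proposition 4.1.** *For each $\omega\ge1$ there is $c=c(\omega)\ge1$ with the following property. Let $\Pi_1,\dots,\Pi_\ell$ be orthogonal projectors with sum $I$, where $\Pi_1$ and $\Pi_\ell$ have rank at least $q$. Let $t>1$ and*

$$B=\sum_i\beta_i\Pi_i\succ0,\qquad\beta_1\beta_\ell=1,\qquad\beta_{i+1}\ge t\beta_i .$$

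*Suppose that $\mathcal M$ is congruence-diagonal and $\kappa_\delta(\mathcal I+B\circledast B,\mathcal M)\le\omega$. Let $h\ge0$ be an integer with $(h+1)(q-2h-2)>2\delta n^2$.*

*Then $\mathcal M$ agrees, on a subspace of codimension at most $12hn$, with an operator (2) for which $\|P\|,\|P^{-1}\|\le c$. Moreover, there is a partition $J_1,\dots,J_\ell$ of $[n]$, with coordinate projectors $E_1,\dots,E_\ell$, such that*

$$\|\Pi_iPE_j\|_F^2,\ \|E_iP^{-1}\Pi_j\|_F^2\ \le\ c^2\big(24h+n/\sqrt t\,\big)\qquad\text{for }i>j.\tag{4}$$

**Proof.** Put $\mathcal D=\mathcal I+B\circledast B$, and scale $\mathcal M$ so that $\mathcal M\preceq\mathcal D\preceq\omega\mathcal M$ on a subspace $\mathcal N$ of codimension at most $\delta n^2$. Write $\mathcal M$ in the form (2) with a matrix $P_0$.

Given a sign matrix $\Sigma$, let $E=\frac12P_0(I+\Sigma)P_0^{-1}$ and $\mathcal E(X)=\frac12(EX+XE^T)$. The map $\mathcal E$ multiplies each entry of $P_0^{-1}XP_0^{-T}$ by $0$, $1/2$ or $1$, so $\mathcal M[\mathcal E(X)]\le\mathcal M[X]$. Therefore

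$$\mathcal D[\mathcal E(X)]\le\omega\,\mathcal D[X]\tag{5}$$

whenever $X$ and $\mathcal E(X)$ both lie in $\mathcal N$. Such $X$ form a subspace of codimension at most $2\delta n^2$.

Let $\Pi$ be the orthogonal projector onto the range of the idempotent $E$. We claim that $E(I-\Pi)$ has at most $h$ singular values above $\sqrt{24\omega}$. Otherwise, let $Z$ consist of $h+1$ corresponding right singular vectors, so that $\Pi Z=0$. Let $Y$ have $q-2h-2$ orthonormal columns that lie in the range of $\Pi_1$ and are orthogonal to the columns of $Z$ and $EZ$. By counting dimensions, some

$$X=ZMY^T+YM^TZ^T,\qquad M\ne0,$$

satisfies (5). For this matrix,

$$\mathcal D[X]=\|X\|_F^2+\|B^{1/2}XB^{1/2}\|_F^2\le(2+4\beta_1\beta_\ell)\|M\|_F^2=6\|M\|_F^2 .$$

The orthogonality conditions give $\Pi\,\mathcal E(X)\,Y=\frac12EZM$. Hence $\mathcal D[\mathcal E(X)]>6\omega\|M\|_F^2$, which contradicts (5) and proves the claim.

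Now $P_0\Sigma P_0^{-1}=(2\Pi-I)+2E(I-\Pi)$. Thus Lemma 4.1 applies to $P_0^TP_0$ with $\lambda=(1+2\sqrt{24\omega})^2$. The substitution $X\mapsto B^{-1/2}XB^{-1/2}$ replaces $B$ by $B^{-1}$ and $P_0$ by $B^{1/2}P_0$. Using $\Pi_\ell$ in place of $\Pi_1$, we see that the lemma also applies to $P_0^TBP_0$.

Put $c=\sqrt{3\lambda}$. A rescaling of the columns of $P_0$ can be absorbed into $G$, so we may assume that $P_0$ has at most $12h$ singular values outside $[1/c,c]$. Replace these by $1$ to obtain $P$, and keep $G$. The old and new operators agree on $\{X:(P^{-1}-P_0^{-1})X=0\}$, which has codimension at most $12hn$.

By the second application of the lemma, there is a positive diagonal $D$ such that $\Theta=B^{1/2}PD^{-1/2}$ differs in rank at most $24h$ from a matrix with all singular values in $[1/c,c]$. The same then holds for $\Theta^{-1}$. With $\beta_0=0$ and $\beta_{\ell+1}=\infty$, define

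$$J_j=\big\{a:\ \sqrt{\beta_{j-1}\beta_j}\le D_{aa}<\sqrt{\beta_j\beta_{j+1}}\big\}.$$

For $i>j$, each of the matrices

$$\Pi_iPE_j=\beta_i^{-1/2}\,\Pi_i\Theta D^{1/2}E_j,\qquad E_iP^{-1}\Pi_j=\beta_j^{1/2}\,E_iD^{-1/2}\Theta^{-1}\Pi_j$$

has at most $24h$ singular values above $ct^{-1/4}$, and none above $c$. This gives (4). ∎

## 5 Lower bounds

### 5.1 Part I: four weights

We begin with a bound that allows no outliers and assumes only that the weights are positive. It applies the classical sign-change test for diagonal scaling [1, 6] in the basis supplied by Proposition 4.1.

**Theorem 5.1.** *Let $U$ be a weight matrix of order $n\ge10$, and let $a,a',b,b'$ be distinct indices. Then*

$$\chi^*_0(\mathcal H_U)\ \ge\ \gamma:=\frac{\min(U_{ab},U_{a'b'})}{\max(U_{ab'},U_{a'b})}.$$

**Proof.** Let $t>1$. Let $X^*$ be the correlation matrix with entry $1-t^{-1}$ at $\{a,a'\}$, entry $1-t^{-2}$ at $\{b,b'\}$, entry $1$ at three further disjoint pairs, and all other off-diagonal entries zero. Put $x_\pm=(e_a\pm e_{a'})/\sqrt2$ and $y_\pm=(e_b\pm e_{b'})/\sqrt2$, where the $e_a$ are the coordinate vectors.

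Let $\Pi_2$, $\Pi_3$ and $\Pi_4$ project onto $x_-$, $y_-$ and the null space of $X^*$, and let $\Pi_1=I-\Pi_2-\Pi_3-\Pi_4$. The range of $\Pi_1$ contains $x_+$ and $y_+$, and the eigenvalues of $X^*$ on it lie in $[1,2]$. The model path $B_\nu=\nu^{1/2}(X^*)^\dagger+\nu^{-1/2}\Pi_4$ has $T_1T_1^T=X^*$. It satisfies $B/2\preceq B_\nu\preceq B$, where

$$B=\nu^{1/2}(\Pi_1+t\Pi_2+t^2\Pi_3)+\nu^{-1/2}\Pi_4 .$$

Let $\nu\le t^{-3}$ and $\mathcal K=\mathcal H_U+B_\nu\circledast B_\nu$. Suppose that $\mathcal M\preceq\mathcal K\preceq\chi\mathcal M$, where $\mathcal M$ is congruence-diagonal and $\chi\le\gamma$. Proposition 4.1 applies with $\delta=h=0$, $q=3$, and $\omega$ depending only on $U$. Below, $o(1)$ refers to $t\to\infty$ and is uniform in $\nu$ and $\mathcal M$.

The matrix $R=P(I-2E_2)P^{-1}$ is bounded and satisfies $\mathcal M[RXR^T]=\mathcal M[X]$ for all $X$. By (4), up to $o(1)$ it is block upper triangular with respect to the $\Pi_i$, with diagonal blocks $I,-1,1,I$. Consider the matrices of unit Frobenius norm

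$$X=\tfrac1{\sqrt2}(x_+\vee y_--x_-\vee y_+),\qquad Y=\tfrac1{\sqrt2}(x_+\vee y_-+x_-\vee y_+).$$

The first is supported on the pairs $\{a,b'\},\{a',b\}$, and the second on $\{a,b\},\{a',b'\}$.

Up to $o(1)$, the matrix $R$ fixes $x_+$ and $y_+$, maps $x_-$ to $-x_-+z$, and maps $y_-$ to $y_-+z'$. Here $z$ lies in the range of $\Pi_1$, and $z'$ in that of $\Pi_1+\Pi_2$. Both $z\vee y_+$ and $x_+\vee z'$ are orthogonal to $Y$, so $Y\bullet RXR^T=1+o(1)$. Therefore

$$(1-o(1))\min(U_{ab},U_{a'b'})\le\mathcal K[RXR^T]\le\chi\,\mathcal K[X]\le\chi\big(\max(U_{ab'},U_{a'b})+1/t\big).$$

Apply the second claim of Lemma 3.1 and let $t\to\infty$. ∎

### 5.2 Part II: the sharp bound for weight matrices

Four entries do not determine $\varphi_\epsilon(U)$. In general, a rank-one fit is obstructed by long walks along which large and small weights alternate. We first construct test matrices adapted to such walks.

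Given integers $w$ and $N$, a *segment of type* $\rho\in\{1,2\}$ is a set

$$\Gamma=\{(i+\rho l,\ j-l):0\le l<w\}\subset[N]^2 .$$

No two points of a segment are comparable in the componentwise order.

**Lemma 5.1.** *For every $\eta\in(0,1)$ there are integers $k$, $w$ and $N>4w$ with $(1-4w/N)^2\ge1-\eta$, a map $f:[N]\to\{0,\dots,k\}$, and an orthogonal matrix $F=[F_1,\dots,F_N]$ with the following property. For every segment $\Gamma$ of type $\rho$, the matrix $Z_\Gamma=w^{-1/2}\sum_{(i,j)\in\Gamma}F_iF_j^T$ satisfies*

$$\sum_{x,y:\ f(x)\ne f(y)+\rho-1}(Z_\Gamma)_{xy}^2\le\eta.\tag{6}$$

**Proof.** We use a Rokhlin-type tower for the doubling map. For $\theta\in\mathbb R/\mathbb Z$, consider the first $l\ge0$ for which $2^l\theta$ lies in $(-\eta/4,\eta/4)$. By ergodicity, this time is finite almost everywhere. Let $g(\theta)$ be the minimum of this time and $k$. Then $g$ is an even step function, and $g(\theta)=g(2\theta)+1$ whenever the time lies between $1$ and $k$. Choose $k$ so that this identity fails on a set of measure at most $3\eta/4$.

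Put $f(x)=g(x/N)$, and let $F$ be the Hartley matrix,

$$F_{xi}=N^{-1/2}\big(\cos(2\pi xi/N)+\sin(2\pi xi/N)\big).$$

Rows $x$ and $-x$ (mod $N$) of $F$ span the same complex space as those rows of the unitary Fourier matrix. Since $f$ is even, the sum (6) is unchanged if we use the Fourier matrix and squared moduli instead. It therefore equals

$$\frac1{N^2}\sum_{x,y:\ f(x)\ne f(y)+\rho-1}\Phi_w\Big(\frac{\rho x-y}N\Big),\qquad\Phi_w(\psi)=\frac1w\Big|\sum_{l=0}^{w-1}e^{2\pi\mathrm il\psi}\Big|^2 .$$

As $N\to\infty$, this Riemann sum tends to the integral of $\Phi_w(\rho\theta-\psi)$ over the set $\{(\theta,\psi):g(\theta)\ne g(\psi)+\rho-1\}$. The Fejér kernels $\Phi_w$ form an approximate identity. So, as $w\to\infty$, the integral tends to the measure of $\{\theta:g(\theta)\ne g(\rho\theta)+\rho-1\}$. This measure is zero for $\rho=1$ and at most $3\eta/4$ for $\rho=2$. Choose $w$ large, and then $N$ large. ∎

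Given $f$, a weight matrix $V$ and a number $\gamma>1$, we call a pair of tuples $\mathbf a,\mathbf b\in[n]^N$ *good* if

$$V_{a_xb_y}\ge\gamma\ \text{ whenever }f(x)=f(y),\qquad V_{a_xb_y}\le1\ \text{ whenever }f(x)=f(y)+1 .$$

**Lemma 5.2.** *Given $\tau>1$, $\epsilon\in(0,1)$ and $f:[N]\to\{0,\dots,k\}$, there is $p>0$ with the following property. Let $U$ be a weight matrix with entries in $[1,\tau]$, and suppose that $\gamma:=(1-\epsilon/2)\varphi_\epsilon(U)>1$. Then there is $u>0$ such that the entries $V_{ab}=U_{ab}/(u_au_b)$ lie in $[\tau^{-3},\tau^4]$, and a uniformly random pair of tuples is good with probability at least $p$.*

**Proof.** Minimize $\sum_{a,b}r_{ab}^2$, where

$$r_{ab}=\log U_{ab}-z_{ab}-\xi_a-\xi_b,$$

over $\xi\in\mathbb R^n$ and symmetric $z$ with entries in $[0,\log\gamma]$. Put $u_a=e^{\xi_a}$. At the minimum, all row sums of $r$ vanish. If $\bar\xi$ is the mean of $\xi$, this gives $|\xi_a+\bar\xi|\le\log\tau$ for all $a$, and hence $|\xi_a|\le\frac32\log\tau$. The bounds on $V$ follow.

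Optimality in $z$ shows that $|r_{ab}|$ is the distance from $\log V_{ab}$ to $[0,\log\gamma]$, so $|r_{ab}|\le4\log\tau$. It also shows that $V_{ab}>\gamma$ where $r_{ab}>0$, and $V_{ab}<1$ where $r_{ab}<0$.

More than $\epsilon n^2$ pairs have $|r_{ab}|>\epsilon/4$, since otherwise $\varphi_\epsilon(U)\le\gamma e^{\epsilon/2}<\varphi_\epsilon(U)$. Hence the positive and negative parts of $r$ each have total mass at least $\epsilon^2n^2/8$. After normalization, they are symmetric probability distributions $\pi_+,\pi_-$ on $[n]^2$ with the same marginals. Their atoms are at most $1/(\alpha n^2)$, where $\alpha=\epsilon^2/(32\log\tau)$.

We now use the entropy proof of the Blakley–Roy inequality [2]. There is a Markov chain $i_0,j_0,i_1,j_1,\dots,i_k,j_k$ whose consecutive pairs have the laws $\pi_+,\pi_-,\pi_+,\dots$. Each such pair has entropy at least $\log(\alpha n^2)$, so each step has conditional entropy at least $\log(\alpha n)$. Therefore the support of the chain has density at least $\alpha^{2k+1}$ in $[n]^{2k+2}$. Every walk in the support has $V_{i_lj_l}\ge\gamma$ and $V_{i_{l+1}j_l}\le1$.

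Finally, as in Erdős [4], draw $N$ independent uniform samples for each of the $2k+2$ coordinates. Apply Jensen's inequality once per coordinate. It shows that all combinations of these samples lie in the support with probability at least

$$p=\alpha^{(2k+1)N^{2k+2}} .$$

Let $a_x$ be the $x$th sample for $i_{f(x)}$, and $b_y$ the $y$th sample for $j_{f(y)}$. The pair $(\mathbf a,\mathbf b)$ is uniformly distributed, and it is good on this event. ∎

**Proposition 5.1.** *For all $\tau\ge1$ and $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. For each weight matrix $U$ of order $n\ge1/\delta$ with entries in $[1,\tau]$, there is a model path such that*

$$\chi_\delta(\mathcal H_U+B_\nu\circledast B_\nu)\ge(1-\epsilon)\,\varphi_\epsilon(U)\quad\text{for all sufficiently small }\nu .$$

**Proof.** We may assume that $\gamma=(1-\epsilon/2)\varphi_\epsilon(U)>1$. Note that $\gamma\le\tau$. Apply Lemma 5.1 with $\eta=\epsilon/(16\tau^4)$, and then Lemma 5.2. The operators $\mathcal H_U$ and $\mathcal H_V$ differ by a diagonal congruence, so it suffices to treat $\mathcal H_V$.

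In this proof, $O(1)$ denotes a quantity bounded in terms of $\tau$ and $\epsilon$. The notation $o(\cdot)$ refers to $\delta\to0$ with $\tau,\epsilon$ fixed, uniformly in everything else.

*Step 1: the model path.* Put $\ell=2N+1$ and $q=\lfloor n/\ell\rfloor$. Cut tuples $\mathbf a^1,\dots,\mathbf a^q,\mathbf b^1,\dots,\mathbf b^q$ of length $N$ from a random permutation of $[n]$. For small $\delta$, each pair $(\mathbf a^s,\mathbf b^{s'})$ is good with probability at least $p-2N^2/n\ge p/2$. Fix a permutation for which at least $pq^2/2$ pairs $(s,s')$ are good. Define the orthonormal vectors

$$v_{i,s}=\sum_xF_{xi}\,e_{a^s_x},\qquad v_{N+i,s}=\sum_xF_{xi}\,e_{b^s_x}\qquad(i\in[N],\ s\in[q]).$$

For $i\le2N$ let $\Pi_i=\sum_sv_{i,s}v_{i,s}^T$, and let $\Pi_\ell$ be the complementary projector, whose rank is at least $q$. With $t=1/\delta$, put $B_\nu=\sum_i\beta_i\Pi_i$, where

$$\beta_i=\nu^{1/2}t^i,\qquad\beta_{N+i}=\nu^{-1/2}t^{i-2N-1}\quad(i\in[N]),\qquad\beta_\ell=\nu^{-1/2}t^{-1}.$$

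This is a model path. Fix $\nu\le t^{-3N-1}$. Then $\beta_1\beta_\ell=1$ and $\beta_{i+1}\ge t\beta_i$ for all $i<\ell$. Also $\beta_i\beta_{N+j}\le\delta$ for $i,j\in[N]$.

Let $\mathcal K=\mathcal H_V+B_\nu\circledast B_\nu$. For a segment $\Gamma$, put

$$X_\Gamma^{s,s'}=w^{-1/2}\sum_{(i,j)\in\Gamma}v_{i,s}\vee v_{N+j,s'} .$$

For fixed $\Gamma$, these $q^2$ matrices are orthonormal. The only nonzero blocks of $X_\Gamma^{s,s'}$ are $Z_\Gamma/\sqrt2$, in position $(\mathbf a^s,\mathbf b^{s'})$, and its transpose. If $(s,s')$ is good, then (6) gives

$$\mathcal K[X_\Gamma^{s,s'}]\le1+\tau^4\eta+\delta\quad\text{(type 2)},\qquad\mathcal H_V^{-1}[X_\Gamma^{s,s'}]\le\gamma^{-1}+\tau^3\eta\quad\text{(type 1)}.\tag{7}$$

*Step 2: triangular form.* Put $\chi=(1-\epsilon/2)\gamma$, so that $\chi\ge(1-\epsilon)\varphi_\epsilon(U)$. Suppose that $\chi_\delta(\mathcal K)<\chi$. Then some congruence-diagonal $\mathcal M$ satisfies

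$$\mathcal M\preceq\mathcal K\preceq\chi\mathcal M\tag{8}$$

on a subspace of codimension at most $\delta n^2$. For small $\delta$, Proposition 4.1 applies with $\omega=\tau^8$ and $h=\lfloor\sqrt\delta\,n\rfloor$. Replace $\mathcal M$ by the operator that it provides. Then (8) holds on a subspace of codimension $o(n^2)$, and $\|P\|,\|P^{-1}\|\le c$. Define

$$\mathrm{err}(s)=\sum_{i\le2N}\Big(\sum_{j>i}\|E_jP^{-1}v_{i,s}\|^2+\sum_{j<i}\|E_jP^Tv_{i,s}\|^2\Big).$$

By (4), $\sum_s\mathrm{err}(s)=o(n)$.

*Step 3: removing the outliers.* Let $\Lambda=c^4/\eta$ and

$$G^\pm_{ab}=\min\big((G_{ab})^{\pm1},\Lambda\big)+1/\Lambda .$$

Then $G^+_{ab}G^-_{ab}\ge1$. Define

$$\mathcal M_+[X]=\sum_{a,b}G^+_{ab}(P^{-1}XP^{-T})_{ab}^2,\qquad\mathcal M_-[X]=\sum_{a,b}G^-_{ab}(P^TXP)_{ab}^2 .$$

Both operators have norm $O(1)$. Since $\mathcal M^{-1}[X]=\sum_{a,b}(P^TXP)_{ab}^2/G_{ab}$, they satisfy $\mathcal M_\pm\preceq\mathcal M^{\pm1}+\eta\mathcal I$.

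By (8), only $o(n^2)$ eigenvalues of $\mathcal M^{-1}\mathcal K$ lie outside $[1,\chi]$. Hence $\mathcal M-\mathcal K$ and $\mathcal M^{-1}-\chi\mathcal K^{-1}$ have $o(n^2)$ positive eigenvalues. Because $\mathcal K^{-1}\preceq\mathcal H_V^{-1}$, the same is true of

$$\mathcal M_+-\eta\mathcal I-\mathcal K\qquad\text{and}\qquad\mathcal M_--\eta\mathcal I-\chi\mathcal H_V^{-1}.$$

The positive eigenvalues of these two operators are $O(1)$. So their positive parts $\mathcal R_+$ and $\mathcal R_-$ have trace $o(n^2)$.

There are $O(1)$ segments, and $q\ge n/(2\ell)$. By orthonormality, the average over all $(s,s')$ of the nonnegative number

$$\mathrm{err}(s)+\mathrm{err}(s')+\sum_\Gamma(\mathcal R_++\mathcal R_-)[X_\Gamma^{s,s'}]$$

is $o(1)$. A fraction at least $p/2$ of the pairs are good, so this number is $o(1)$ for some good pair. Fix that pair and drop it from the notation. Thus $v_i=v_{i,s}$ and $v_{N+i}=v_{N+i,s'}$ for $i\in[N]$. From (7), $\chi\le\tau$ and $2\tau^4\eta=\epsilon/8$, we get

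$$\mathcal M_+[X_\Gamma]\le1+\frac\epsilon8+o(1)\quad\text{(type 2)},\qquad\mathcal M_-[X_\Gamma]\le1-\frac{3\epsilon}8+o(1)\quad\text{(type 1)}.\tag{9}$$

*Step 4: the blocks on a segment.* Put $x_i=P^{-1}v_i$ and $y_i=P^Tv_i$ for $i\le2N$. These vectors have norm at most $c$. Moreover, $E_jx_i=o(1)$ for $j>i$, and $E_jy_i=o(1)$ for $j<i$. Since $y_i^Tx_i=1$, it follows that

$$y_i^TE_ix_i=1+o(1).\tag{10}$$

Let $(i,j)\in\Gamma$, and consider the block $J_i\times J_{N+j}$ of

$$P^{-1}X_\Gamma P^{-T}=(2w)^{-1/2}\sum_{(i',j')\in\Gamma}\big(x_{i'}x_{N+j'}^T+x_{N+j'}x_{i'}^T\big).$$

The terms $x_{N+j'}x_{i'}^T$ contribute $o(1)$ because $N+j>i'$. The term $x_{i'}x_{N+j'}^T$ contributes $o(1)$ unless $i'\ge i$ and $j'\ge j$. On a segment, these inequalities force $(i',j')=(i,j)$. So the block equals $(2w)^{-1/2}(E_ix_i)(E_{N+j}x_{N+j})^T+o(1)$.

The same holds for $P^TX_\Gamma P$ with $y$ in place of $x$. In that case the transposed terms are negligible because $i<N+j'$, and the others are negligible unless $i'\le i$ and $j'\le j$. Keeping only these blocks and their transposes, we obtain

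$$\mathcal M_\pm[X_\Gamma]\ge\frac1w\sum_{(i,j)\in\Gamma}g^\pm_{ij}-o(1),\tag{11}$$

where

$$g^+_{ij}=\sum_{a\in J_i,\ b\in J_{N+j}}G^+_{ab}\,x_i(a)^2x_{N+j}(b)^2,\qquad g^-_{ij}=\sum_{a\in J_i,\ b\in J_{N+j}}G^-_{ab}\,y_i(a)^2y_{N+j}(b)^2 .$$

These numbers do not depend on $\Gamma$. By $G^+_{ab}G^-_{ab}\ge1$, the Cauchy–Schwarz inequality and (10),

$$\big(g^+_{ij}g^-_{ij}\big)^{1/2}\ge\big|y_i^TE_ix_i\big|\,\big|y_{N+j}^TE_{N+j}x_{N+j}\big|\ge1-o(1).\tag{12}$$

*Step 5: averaging.* Let $I_0=\{2w+1,\dots,N-2w\}^2$, so that $|I_0|\ge(1-\eta)N^2$. Each point of $I_0$ lies on exactly $w$ segments of each type, and there are at most $N^2$ segments of each type. Summing (11) and using (9) gives

$$\frac1{N^2}\sum_{I_0}g^+_{ij}\le1+\frac\epsilon8+o(1),\qquad\frac1{N^2}\sum_{I_0}g^-_{ij}\le1-\frac{3\epsilon}8+o(1).$$

The product of the right-hand sides is at most $1-\epsilon/4+o(1)$. By (12) and the Cauchy–Schwarz inequality, the product of the left-hand sides is at least $(1-\eta)^2-o(1)\ge1-\epsilon/8-o(1)$. For small $\delta$, this is a contradiction. ∎

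**Theorem 5.2.** *For all $\tau\ge1$ and $\epsilon\in(0,1)$ there is $\delta>0$ such that every weight matrix $U$ of order $n\ge1/\delta$ with entries in $[1,\tau]$ satisfies*

$$\chi^*_\delta(\mathcal H_U)\ge(1-\epsilon)\,\varphi_\epsilon(U).$$

*Consequently, for every sequence of weight matrices $U_n$ of order $n$ with entries in $[1,\tau]$,*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \chi^*_\delta(\mathcal H_{U_n})=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \varphi_\epsilon(U_n).$$

**Proof.** Halve the $\delta$ of Proposition 5.1 and apply Lemma 3.1. The two outer limits exist by monotonicity. The first claim gives the inequality "$\ge$" between them, and Proposition 2.1 gives "$\le$". ∎

By Lemma 2.1, the lower bound also holds for the preconditioned augmented matrix, even after a correction of rank $o(n^2)$ and the removal of $o(n^2)$ eigenvalues.

### 5.3 Part III: general operators

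**Theorem 5.3.** *For all $\tau\ge1$ and $\epsilon\in(0,1)$ there is $\delta>0$ such that, if $n\ge1/\delta$ and $\mathcal I\preceq\mathcal Q\preceq\tau\mathcal I$, then*

$$\chi^*_\delta(\mathcal Q)\ge(1-\epsilon)\,\sigma_\epsilon(\mathcal Q)^{1/3}.$$

**Proof.** Put $\chi=\sigma_\epsilon(\mathcal Q)^{1/3}\le\tau$. Lemma 3.1 with $T=I$ and $r=n$ gives $\chi^*_\delta(\mathcal Q)\ge\chi_\delta(\mathcal Q)$. We may therefore assume that some congruence-diagonal $\mathcal M$ satisfies

$$\mathcal M\preceq\mathcal Q\preceq\chi\mathcal M\tag{13}$$

on a subspace of codimension at most $\delta n^2$.

For small $\delta$, apply Proposition 4.1 with $\ell=1$, $B=I$, $q=n$, $\omega=\tau^2$ and $h=\lfloor\sqrt\delta\,n\rfloor$. After modifying $\mathcal M$, we have $\|P\|,\|P^{-1}\|\le c=c(\tau^2)$, and (13) holds on a subspace of codimension at most $13\sqrt\delta\,n^2$. On that subspace, $\tau^{-1}\mathcal I\preceq\mathcal M\preceq\tau\mathcal I$. Hence at most $26\sqrt\delta\,n^2$ of the entries $G_{ab}$, $a\le b$, lie outside $[c^{-4}\tau^{-1},c^4\tau]$. Reset these entries to $1$. Now (13) holds on a subspace of codimension at most $\delta_1n^2$, where $\delta_1=39\sqrt\delta$.

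Let $\delta_2$ be the constant of Proposition 5.1 for the parameters $c^8\tau^2$ and $\epsilon/2$. Choose $\delta$ so small that $\delta_1\le\epsilon/2$ and $\delta_1+2\delta\le\delta_2$. By (3) and Proposition 2.1,

$$\chi^3=\sigma_\epsilon(\mathcal Q)\le\chi\,\sigma_{\epsilon/2}(\mathcal M)\le\chi\,\varphi_{\epsilon/2}(G).$$

Apply Proposition 5.1 to a multiple of $G$ and undo the congruence. This gives a model path with $\chi_{\delta_2}(\mathcal M+B_\nu\circledast B_\nu)\ge(1-\epsilon/2)\chi^2$ for small $\nu$. The inequalities (13) persist when $B_\nu\circledast B_\nu$ is added to both $\mathcal M$ and $\mathcal Q$. So (3) yields

$$\chi_{2\delta}(\mathcal Q+B_\nu\circledast B_\nu)\ge(1-\epsilon/2)\,\chi ,$$

and Lemma 3.1 completes the proof. ∎

## 6 Examples

**Example 1 (repeated weights).** Fix a weight matrix $\bar U$ with entries in $[1,\tau]$, and a number $\alpha>0$. Let $U$ arise from $\bar U$ by repeating each index at least $\alpha n$ times. This describes variables that fall into a fixed number of classes. We claim that

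$$\varphi_\epsilon(U)=\varphi_0(U)=\varphi_0(\bar U)\qquad\text{for }\epsilon<\alpha^2 .$$

Clearly $\varphi_\epsilon(U)\le\varphi_0(U)\le\varphi_0(\bar U)$. Conversely, suppose that $u$ fits all but $\epsilon n^2$ entries with ratio $\gamma$. Choose representatives $a_i,b_i$ of each class $i$ independently and uniformly. With probability at least $1-\epsilon/\alpha^2$, no pair $(a_i,b_j)$ is exceptional. In that case $\bar u_i=(u_{a_i}u_{b_i})^{1/2}$ fits all of $\bar U$ with ratio $\gamma$.

Theorem 5.2 and Proposition 2.1 now give

$$\lim_{n\to\infty}\chi^*_{\delta_n}(\mathcal H_U)=\varphi_0(\bar U)$$

for every sequence $\delta_n\to0$, including $\delta_n=0$. This value is guaranteed at every iterate, without outliers, by the preconditioner in Proposition 2.1. The optimal $u$ solves a linear program in the variables $\log u_a$ and $\log\gamma$.

**Example 2 (random weights).** Let the entries $U_{ab}$, $a\le b$, be independent with a fixed common law whose support has minimum $1$ and maximum $\tau$. Fix $0<\gamma<\tau$. By Chebyshev's inequality there is $\alpha>0$ such that, with probability tending to one, at least $\alpha n^4$ quadruples satisfy

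$$U_{ab}U_{a'b'}\ge\gamma^2\,U_{ab'}U_{a'b}.$$

A set of $\epsilon n^2$ exceptional pairs affects at most $4\epsilon n^4$ quadruples, so $\varphi_\epsilon(U)\ge\gamma$ for $\epsilon<\alpha/4$. Hence $\chi^*_{\delta_n}(\mathcal H_U)\to\tau$ in probability whenever $\delta_n\to0$. For these weights, replacing $\mathcal Q$ by a multiple of the identity is asymptotically optimal.

The test weights in [14] are the symmetric part of a matrix with independent entries uniform on $(0,1)$. They are not bounded away from zero, so we use Theorem 5.1. Let $U_{ab'}$ be the smallest off-diagonal entry within the first half of the indices, and $U_{a'b}$ the smallest within the second half. Both are of order $1/n$ in probability, as is the smallest entry of $U$. The entries $U_{ab}$ and $U_{a'b'}$ keep their original law. Thus $\chi^*_0(\mathcal H_U)$ is of order $n$ in probability, which is the order of the condition number of $\mathcal H_U$ itself. This statement concerns $\mathcal K^\nu$ and allows no outliers.

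**Example 3 (the choice of the fit).** Section 5.1 of [14] takes $\Delta=\mathrm{diag}(u)$, where $uu^T$ is the least-squares fit to $U$. Then $u$ is a Perron vector of $U$. In Example 1, let

$$\bar U=\begin{bmatrix}1&\tau&1\\ \tau&1&1\\ 1&1&\tau\end{bmatrix},$$

with class proportions $1-2\alpha$, $\alpha$ and $\alpha$. The leading $2\times2$ block shows that $\varphi_0(\bar U)=\tau$. As $\alpha\to0$, the values of $u$ on the three classes become proportional to $(1,\tau,1)$, so $\kappa_0(\mathcal H_U,\Delta\circledast\Delta)\to\tau^3$. Passing to the fit of Example 1 therefore improves this condition number to its cube root. By Theorem 5.2, no congruence-diagonal preconditioner improves the resulting worst-case guarantee in the limit $n\to\infty$.

## 7 Conclusion

For weighted nearest correlation matrix problems with weights in a fixed positive interval, we have shown that one rank-one fit of the weights gives the best asymptotic worst-case condition number among all congruence-diagonal preconditioners, up to a vanishing fraction of outliers. For general $\mathcal Q$ of bounded condition number, the guarantee obtained from one symmetrized Kronecker product can be improved at most to its cube root, in the same sense.

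These bounds are worst-case over $C$. The hard instances have solutions of high rank with widely spread eigenvalues, and typical instances may be easier. The bounds also leave room for gaps inside the spectrum, which a Krylov method could exploit. It remains open whether a matching lower bound holds for Krylov iteration counts, and whether the exponent $1/3$ in Theorem 5.3 can be raised to $1$.

## References

[1] F. L. Bauer, *Optimally scaled matrices*, Numerische Mathematik, 5 (1963), pp. 73–87.

[2] G. R. Blakley and P. Roy, *A Hölder type inequality for symmetric matrices with nonnegative entries*, Proc. Amer. Math. Soc., 16 (1965), pp. 1244–1245.

[3] H.-M. Chiu and R. Y. Zhang, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013.

[4] P. Erdős, *On extremal problems of graphs and generalized graphs*, Israel J. Mathematics, 2 (1964), pp. 183–190.

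[5] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Computer and System Sciences, 65 (2002), pp. 612–625.

[6] G. E. Forsythe and E. G. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc., 6 (1955), pp. 340–345.

[7] N. J. Higham, *Computing the nearest correlation matrix — a problem from finance*, IMA J. Numerical Analysis, 22 (2002), pp. 329–343.

[8] K. Jiang, D. Sun, and K. C. Toh, *An inexact accelerated proximal gradient method for large scale linearly constrained convex SDP*, SIAM J. Optimization, 22 (2012), pp. 1042–1064.

[9] X. Li, D. Sun, and K. C. Toh, *QSDPNAL: a two-phase augmented Lagrangian method for convex quadratic semidefinite programming*, arXiv:1512.08872.

[10] Z. Li, *Structured preconditioning in affine-invariant geometry: projection, certificates, and Kronecker separation*, arXiv:2607.12286.

[11] E. R. Lorch, *Bicontinuous linear transformations in certain vector spaces*, Bull. Amer. Math. Soc., 45 (1939), pp. 564–569.

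[12] D. Noutsos, S. Serra Capizzano, and P. Vassalos, *Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate*, Theoretical Computer Science, 315 (2004), pp. 557–579.

[13] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Analysis and Applications, 21 (1999), pp. 431–439.

[14] K. C. Toh, *An inexact primal-dual path following algorithm for convex quadratic SDP*, Mathematical Programming, 112 (2008), pp. 221–254. Section and equation numbers refer to the preprint of May 22, 2006.

[15] K. C. Toh, R. H. Tütüncü, and M. J. Todd, *Inexact primal-dual path-following algorithms for a special class of convex quadratic SDP and related problems*, Pacific J. Optimization, 3 (2007), pp. 135–164.
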